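# When is the MLE of the upper support point in deconvolution consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat F_n$ be the nonparametric maximum likelihood estimator (MLE) of a distribution function $F$ that is observed with additive noise. When the noise is unbounded, $\hat F_n^{-1}(1)$ has been expected to overestimate the upper support point of $F$. We determine exactly when it is nevertheless consistent. The noise density is assumed to be log-concave, either ordinary smooth or normal, and subject to a mild growth condition. The distribution $F$ has compact support and an upper tail that vanishes at most polynomially fast. Consistency holds if and only if the hazard rate $h$ of the noise satisfies $h(y-\varepsilon)/h(y)\to0$ as $y\to\infty$, for every $\varepsilon>0$. Under a regular variation condition we also find the order of the error. If moreover the noise density is non-increasing on a halfline, strong consistency for all such $F$ holds if and only if $h(y-\varepsilon)\log h(y)/h(y)\to0$ for every $\varepsilon>0$. The two thresholds are different.

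**Keywords:** deconvolution, Gompertz law, hazard rate, nonparametric maximum likelihood, strong consistency, upper support point

## 1 Introduction

Suppose that we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all $X_i$ and $Y_i$ are independent. The $X_i$ have an unknown distribution function $F$ with $\vartheta_0=F^{-1}(1)<\infty$, and the $Y_i$ have a known density $k$. The observations then have density
$$g(z)=\int k(z-x)\,dF(x).$$
Write $\hat F_n$ for the MLE over all distribution functions on the line, and $\hat\vartheta_n=\hat F_n^{-1}(1)$ for its largest support point.

Aarts *et al.* (2007) proved that $\hat\vartheta_n$ is consistent for uniform noise and inconsistent for exponential noise. They regarded these cases as prototypes, which suggests that the dividing line runs between bounded and unbounded noise. We ask where the line really is, and find that it lies among the unbounded noise distributions.

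The inconsistency for exponential noise comes from the spike of the Grenander estimator at zero, studied by Woodroofe & Sun (1993) and Balabdaoui *et al.* (2011). That argument uses an explicit formula for the MLE, which is not available for general $k$.

Goldenshluger & Tsybakov (2004) and Brunel *et al.* (2021) estimate the endpoint by shifting the sample maximum. Their results do not describe the MLE.

Polyanskiy & Wu (2020) bound the number of support points of the MLE in normal and other exponential family mixtures. For normal mixtures with a compact parameter set, Han *et al.* (2026) obtain sharper bounds, and Zhang & Volgushev (2026) obtain parametric rates when $F$ has finite support. We know of no earlier criterion for consistency of the largest support point.

Our proofs reduce the problem to averages of heavy-tailed likelihood ratios. The role of such averages in two-component mixtures is known from Hartigan (1985), Bickel & Chernoff (1993) and Battey *et al.* (2024), and we borrow from this literature the device of truncating them near the sample maximum. Here we must also control all the other components of the fitted mixture.

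Section 2 gives this reduction. Throughout, $k$ is log-concave, is ordinary smooth or normal, and satisfies a growth condition, while $F$ has compact support and a polynomial lower bound on its upper tail. In Section 3 we show that $\hat\vartheta_n$ is consistent if and only if the hazard rate $h$ of the noise satisfies
$$\frac{h(y-\varepsilon)}{h(y)}\to0\quad\text{as }y\to\infty,\text{ for every }\varepsilon>0.\tag{1}$$
Thus the Gompertz law, with $h(y)=e^y$, just fails. Section 4 gives the order of the error under a regular variation condition. Under that condition, and for non-increasing densities on a halfline, Section 5 shows that strong consistency for all $F$ in our class is equivalent to
$$\frac{h(y-\varepsilon)\log h(y)}{h(y)}\to0\quad\text{as }y\to\infty,\text{ for every }\varepsilon>0.\tag{2}$$

## 2 Deconvolution model and optimality conditions for the MLE

Let $K$ and $G$ be the distribution functions of $k$ and $g$, and put
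$$\bar K=1-K,\quad \bar G=1-G,\quad H=-\log\bar K,\quad h=k/\bar K,\quad h_G=g/\bar G,\quad \rho=H/h.$$
The following conditions are assumed in all results.

**(K)** The density $k$ is log-concave, $K(y)<1$ for all $y$, and $\log h(y)=o(H(y))$ as $y\to\infty$. Either $k$ is normal, or it is ordinary smooth: its characteristic function satisfies $|\phi_k(\omega)|\ge c(1+|\omega|)^{-\beta}$ for some $c,\beta>0$.

**(F)** The support of $F$ is compact, and $1-F(\vartheta_0-x)\ge x^\eta$ for some $\eta>0$ and all small $x>0$.

**Remark 1** A log-concave density that is positive and non-increasing on $[0,\infty)$, and zero elsewhere, is always ordinary smooth. Indeed, $i\omega\phi_k(\omega)=k(0)\{\chi(\omega)-1\}$, where $\chi$ is the characteristic function of the density $-k'/k(0)$. We have $|\chi(\omega)|<1$ for $\omega\ne0$, and $\chi$ vanishes at infinity.

We take $k$ upper semicontinuous. In the proofs we translate so that $\vartheta_0=0$ and $k$ has a mode at $0$. We write
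$$L=\log n,\qquad \ell=\log\log n,\qquad b_n=H^{-1}(L),\qquad \rho_n=\rho(b_n)=L/h(b_n).$$
The letters $c,C$ denote positive constants that may change from line to line. "Eventually" means almost surely for all large $n$.

Let $\hat F_n$ be any measurable choice of maximizer, and let $\hat g_n$ be the fitted density. The optimality conditions of Lindsay (1983) state that
$$D(\theta):=\frac1n\sum_{i=1}^n\frac{k(Z_i-\theta)}{\hat g_n(Z_i)}\le1\quad\text{for all }\theta,\text{ with equality on the support of }\hat F_n.\tag{3}$$
On $\{g>0\}$ define $r_\theta(z)=k(z-\theta)/g(z)$ and $\hat r=\hat g_n/g$. Integrating (3) against $F$ gives
$$\sum_{i=1}^n1/\hat r(Z_i)\le n.\tag{4}$$

**Lemma 1**

1. *The function $h$ is non-decreasing, $\bar G\le\bar K$, $h_G\ge h$, and $|k'|\le hk$ almost everywhere on $(0,\infty)$.*
2. *For all $z$ and all $y\ge0$, $g(z)\le h(y)\{\bar G(z)+\bar K(y)\}$.*
3. *If $\theta\le\theta'$ and $z\le z'$, then $r_{\theta'}(z)r_\theta(z')\le r_\theta(z)r_{\theta'}(z')$. For $\theta\ge0$, $r_\theta$ is non-decreasing.*
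4. *As $z\to\infty$, each of $-\log k(z)$, $-\log g(z)$ and $-\log\bar G(z)$ is asymptotic to $H(z)$.*

PROOF: A log-concave density has a non-decreasing hazard rate and monotone likelihood ratios. Since $F$ lives on $(-\infty,0]$, this gives 3 and the first three statements of 1. The last statement of 1 follows from $0\le(\log h)'=k'/k+h$.

For 2, use $k(u)\le h(y)\bar K(u)$ when $u\le y$, and $k(u)\le k(y)$ when $u>y$.

For 4, choose $x>0$ with $H(z+x)=H(z)+1$. Then
$$\bar G(z)\ge e^{-1}\bar K(z)\{1-F(-x)\},\qquad x\ge1/h(z+x).\tag{5}$$
By (K) and (F), $-\log\bar G\sim H$. Finally, $h\bar G\le g\le k=he^{-H}$ on $[0,\infty)$. □

The variables $T_i=n\bar G(Z_i)$ are independent and uniform on $(0,n)$. Let $N(t)=\#\{i\le n:T_i\le t\}$, and define $z(t)$ by $n\bar G(z(t))=t$. Lemma 6 in the Appendix collects the facts about $N$ that we need. In particular it implies that the sample maximum satisfies $H(Z_{(n)})\le(1+o(1))L$ almost surely.

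The next lemma shows that the part of $\hat F_n$ below a certain point $a_n>0$ can be replaced by $F$ in (3). This holds even at the largest observations, where $g$ is very small.

**Lemma 2** *There is a $q\in(0,1/1000]$ with the following property. Define $a_n$ by $H(b_n-a_n)=(1-q)L$, so that $a_n\ge q\rho_n$, and put*
$$B(z)=1\{z\ge a_n\}\int_{(a_n,\infty)}r_x(z)\,d\hat F_n(x),\qquad B_i=B(Z_i).$$
*Then eventually*
$$\sup_{\theta\ge0}\Big|D(\theta)-\frac1n\sum_{i=1}^n\frac{r_\theta(Z_i)}{1+B_i}\Big|\le n^{-2q}.\tag{6}$$
*Moreover, almost surely,*
$$\hat\vartheta_n\ge-o(\min\{1,\rho_n\}).\tag{7}$$

PROOF: We first show that, for small $q$, eventually
$$|\hat r(z)-1-B(z)|\le n^{-3q}\quad\text{for }a_n\le z\le Z_{(n)}.\tag{8}$$

Suppose that $k$ is ordinary smooth, and let $c_0$ be the constant of Lemma 7. Put $\psi(x)=k(z-\min\{x,a_n\})/g(z)$. By Lemma 1 and convexity of $H$, both $\psi$ and $|\psi'|$ are at most
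$$\exp\{H(z)-H(z-a_n)+o(L)\}\le n^{q+o(1)}.$$
We have $\int\psi\,dF=1$ and
$$\int\psi\,d\hat F_n=\hat r(z)-B(z)+\psi(a_n)\{1-\hat F_n(a_n)\}.$$
Since $a_n\ge q\rho_n\ge n^{-o(1)}$, Lemma 7 gives $1-\hat F_n(a_n)\le n^{-c_0+o(1)}$. A second application of that lemma bounds the left side of (8) by $n^{q-c_0+o(1)}$. So any $q\le c_0/5$ will do. Applying Lemma 7 to $\min\{(x+\delta)_+,\delta\}$ and using (F) gives $\hat\vartheta_n\ge-n^{-c}$ eventually, which implies (7).

Suppose next that $k$ is normal, and rescale to unit variance. Then $b_n\sim\sqrt{2L}$ and $a_n/b_n\to1-\sqrt{1-q}\in(0,q)$. Define $\mu_j(F)=\int x^je^{-x^2/2}\,dF(x)$. By Lemma 7, the characteristic functions of $\hat F_n$ and $F$ differ by at most
$$\min\{2,n^{-1/13}e^{\omega^2/2}\}\le2n^{-1/52}e^{\omega^2/8}.$$
The Fourier transform of $x^je^{-x^2/2}$ has modulus $\sqrt{2\pi}\,|\mathrm{He}_j(\omega)|e^{-\omega^2/2}$, where $\mathrm{He}_j$ is the Hermite polynomial. Hence the Cauchy–Schwarz inequality gives
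$$|\mu_j(\hat F_n)-\mu_j(F)|\le Cn^{-1/52}\sqrt{j!}.$$
Let $m\sim L/(52\ell)$ be even, and let $P$ be the Taylor polynomial of the exponential function of degree $m-1$. For all $x$ and $0\le z\le2b_n$,
$$|e^{xz}1\{x\le a_n\}-P(xz)|\le n^{5q}(2b_nx)^m/m!.$$
For $x\le a_n$ this follows from Taylor's formula. For $x>a_n$ we have $2b_nx\ge m$, so each term of $P(xz)$ is at most $(2b_nx)^m/m!$.

Integrate this bound against $e^{-x^2/2}d\hat F_n$ and $e^{-x^2/2}dF$. Since $(2b_n)^m=n^{1/104+o(1)}$, $m!=n^{1/52+o(1)}$ and $\mu_m(F)\le n^{o(1)}$, we obtain
$$|\hat r(z)-B(z)-1|\,g(z)/k(z)\le n^{5q-1/104+o(1)},\qquad a_n\le z\le 2b_n.$$
As $g/k\ge n^{-o(1)}$ there, (8) holds with $q=1/1000$. Also $\hat F_n\to F$ weakly and $\rho_n\to\infty$, which gives (7).

It remains to deduce (6). By (8) and (3), the terms with $Z_i\ge a_n$ contribute an error of at most $n^{-3q}$. For $Z_i<a_n$ we have
$$r_\theta(Z_i)\le r_\theta(a_n)\le k(0)/g(a_n)\le n^{q+o(1)},$$
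because $H(a_n)\le H(0)+qL$ by convexity. By Lemma 7 these terms contribute an error of at most $n^{q-1/13+o(1)}$. □

We now split the sum in (6). Let $t_1$ be a deterministic level, possibly depending on $n$, that is bounded away from zero and satisfies $\log t_1=o(L)$. Put $z_1=z(t_1)$ and, for $\theta\ge0$,
$$\varphi_\theta(t)=\frac{r_\theta(z(t))}{n\bar K(z_1-\theta)}=\frac1t\,\frac{h(z(t)-\theta)}{h_G(z(t))}\exp\Big\{\int_{z(t)}^{z_1}h(y-\theta)\,dy\Big\}.\tag{9}$$
Note that $\varphi_\theta$ is non-increasing and that $\int_{z(t)}^{z_1}h_G=\log(t/t_1)$. Define
$$I(\theta)=\sum_{T_i<t_1}\frac{\varphi_\theta(T_i)}{1+B_i},\qquad J(\theta)=\sum_{T_i\ge t_1}\frac{\varphi_\theta(T_i)B_i}{1+B_i},$$
$$M(\theta)=\sum_{T_i\ge t_1}\varphi_\theta(T_i)-\int_{t_1}^n\varphi_\theta(t)\,dt,\qquad V=\sup_{t_1\le t\le n}\frac{|N(t)-t|}{t^{5/9}}.$$

**Lemma 3** *Eventually the following holds for all $\theta\ge0$ and $0<\lambda\le1/4$ that satisfy*
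$$H(z_1-\theta)\le qL,\qquad h(z_1-\theta)\le\lambda\,h(H^{-1}(L/5)).\tag{10}$$
*With error terms that are uniform in $\theta$ and $\lambda$,*
$$\frac{D(\theta)-1}{\bar K(z_1-\theta)}=I(\theta)+M(\theta)-J(\theta)-1+O(n^{-q}),\tag{11}$$
$$\varphi_\theta(t)\le\lambda t^{-1}(t/t_1)^\lambda\quad\text{for }t_1\le t\le n^{3/4},\tag{12}$$
$$|M(\theta)|\le V\{8\lambda t_1^{-4/9}+o(1)\}.\tag{13}$$
*In particular, if such a $\theta$ is a support point of $\hat F_n$ and $|M(\theta)|\le1/4$, then $I(\theta)\ge1/2$.*

PROOF: Since $\int_{t_1}^n\varphi_\theta=1/\bar K(z_1-\theta)-1$, (11) follows from (6).

For large $n$ we have $H(z(n^{3/4}))\ge L/5$. So (10) gives $h(y-\theta)\le\lambda h_G(y)$ on $[z(n^{3/4}),z_1]$, and (12) follows from (9). By monotonicity, $\varphi_\theta(t)\le Cn^{-9/16}$ for $t\ge n^{3/4}$.

Integration by parts gives
$$|M(\theta)|\le2V\Big\{t_1^{5/9}\varphi_\theta(t_1)+\frac59\int_{t_1}^n\varphi_\theta(t)\,t^{-4/9}\,dt\Big\}.$$
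Inserting the two bounds on $\varphi_\theta$ yields (13), because $5/9<9/16$. The last statement follows from (3), (11) and $J\ge0$. □

The term $-1$ in (11) is the price of the mass that a component at $\theta$ puts beyond the data. Whether the largest observations can make up for it depends on a ratio of hazard rates.

## 3 Consistency

We first show that the MLE overshoots with positive probability at any sample size for which the hazard rate does not grow too fast.

**Lemma 4** *Suppose that $h(H^{-1}(2L))\le A\,h(H^{-1}(qL))$ along a sequence of sample sizes, for a constant $A$. Then $\liminf P(\hat\vartheta_n-\vartheta_0>q\rho_n)>0$ along this sequence.*

PROOF: Take $t_1=1$ and $\theta=z_1-H^{-1}(qL)$, so that $\bar K(z_1-\theta)=n^{-q}$. Part 2 of Lemma 1, with $y=H^{-1}(2L)$, gives $h_G(z_1)\le2h(y)$. Therefore
$$\frac1{2A}\le\varphi_\theta(1)=\frac{h(z_1-\theta)}{h_G(z_1)}\le1.$$
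Fix an integer $j\ge22A$ and condition on $N(1)=j$. This event has limiting probability $e^{-1}/j!$. The $j$ terms of $\sum_i\varphi_\theta(T_i)$ with $T_i\le1$ add up to at least $11$. The other terms are conditionally independent and identically distributed in $[0,1]$, and for large $n$ their sum has mean
$$\frac{n-j}{n-1}(n^q-1)\ge n^q-2.$$
Such a sum exceeds its mean minus $8$ with probability at least $1/4$. This follows from Chebyshev's inequality if its variance is at most $16$, and from the Berry–Esseen inequality otherwise.

Thus, with probability bounded away from zero,
$$\frac1n\sum_ir_\theta(Z_i)=n^{-q}\sum_i\varphi_\theta(T_i)\ge1+n^{-q}.$$
If also $\hat\vartheta_n\le a_n$, then $B=0$, and (6) contradicts (3). □

**Theorem 1** *Under (K) and (F) the following are equivalent:*

1. *$\hat\vartheta_n\to\vartheta_0$ in probability.*
2. *Condition (1) holds.*
3. *$\rho(y)\to0$ as $y\to\infty$.*

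PROOF: If $\rho\to0$, then $(\log H)'\to\infty$, so $H(y+\varepsilon)/H(y)\to\infty$ for every $\varepsilon>0$. Condition (1) follows from
$$\varepsilon h(y)\le H(y+\varepsilon),\qquad \varepsilon h(y+2\varepsilon)\ge H(y+2\varepsilon)-H(y+\varepsilon).$$
Conversely, integrating (1) gives $H(y-\varepsilon)=o(H(y))$. Then $\varepsilon h(y)\ge(1-o(1))H(y)$ for every $\varepsilon>0$, so $\rho\to0$.

Assume now that 2 and 3 hold, and fix $\varepsilon>0$ and $t_1>0$. Since $H(z_1)\sim L$, we have $z_1-H^{-1}(L/5)\to0$ and $H(z_1-\varepsilon)=o(L)$. Hence all $\theta\ge\varepsilon$ satisfy (10) with a common $\lambda=\lambda_n\to0$. By (13) and Lemma 6, $\sup_{\theta\ge\varepsilon}|M(\theta)|\to0$ in probability.

With probability at least $1-t_1$ no $T_i$ is below $t_1$, and then $I=0$. Lemma 3 therefore gives $\limsup P(\hat\vartheta_n\ge\varepsilon)\le t_1$. As $t_1$ is arbitrary, this and (7) prove 1.

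Finally, assume that 3 fails. Define $y_i$ by $H(y_i)=(4/q)^i$. On $[y_i,y_{i+1}]$ we have $\rho\le(4/q)\rho(y_i)$. So for some $\delta>0$, $\rho(y_i)\ge\delta$ infinitely often. We claim that infinitely many $i$ satisfy
$$\rho(y_{i+1})\ge\delta\quad\text{and}\quad\rho(y_i)\le2\rho(y_{i+1}).$$
Otherwise, for all $i\ge i_0$, $\rho(y_{i+1})\ge\delta$ would imply $\rho(y_i)>2\rho(y_{i+1})$. Iterating backwards from arbitrarily large $i$ would give $\rho(y_{i_0})=\infty$.

For these $i$ take $n=\lfloor e^{H(y_{i+1})/2}\rfloor$. For large $i$,
$$H(y_i)\le qL,\qquad 2L\le H(y_{i+1}),\qquad h(y_{i+1})\le(8/q)h(y_i).$$
Also $\rho_n\ge L/h(y_{i+1})\ge\delta/3$. By Lemma 4, statement 1 fails. □

**Remark 2** The criterion does not involve $F$. For a given $k$, the estimator is consistent either for all $F$ satisfying (F) or for none of them. It is inconsistent for exponential, Laplace, half-normal, normal and Gompertz noise. It is consistent for $k(y)\propto\exp(-e^{y^2})$, $y\ge0$, although this density has unbounded support.

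## 4 Regular hazard rates and the order of the error

From now on we add the following condition, which implies the growth condition in (K).

**(R)** The function $h\circ H^{-1}$ is regularly varying at infinity with index $\kappa>0$.

Since $(H^{-1})'=1/(h\circ H^{-1})$ and $H^{-1}$ is unbounded, necessarily $\kappa\le1$. Normal and half-normal noise have $\kappa=1/2$, and Gompertz noise has $\kappa=1$. The uniform convergence theorem for regularly varying functions (Bingham *et al.*, 1987, Theorem 1.5.2) gives
$$\frac{H^{-1}(xH(y))-y}{\rho(y)}\to\int_1^xu^{-\kappa}\,du\quad\text{as }y\to\infty,\tag{14}$$
locally uniformly in $x>0$.

**Theorem 2** *Assume (K), (F) and (R). Then*
$$\hat\vartheta_n-\vartheta_0=O_p(\rho_n)\qquad\text{and}\qquad\liminf_{n\to\infty}P(\hat\vartheta_n-\vartheta_0>q\rho_n)>0.$$
*Moreover,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big\{\hat\vartheta_n-\vartheta_0\ge H^{-1}(L)-H^{-1}(\delta L)\big\}=0.\tag{15}$$

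PROOF: By (R), Lemma 4 applies to the full sequence of sample sizes. This gives the lower bound.

For (15), fix $t_1>0$. By (14), $z_1-b_n=o(\rho_n)$. For large $n$, every $\theta\ge b_n-H^{-1}(\delta L)$ therefore has $H(z_1-\theta)\le2\delta L$. For small $\delta$ it satisfies (10) with $\lambda=2(10\delta)^\kappa$. By Lemma 3, the probability in (15) is at most
$$t_1+P\big(V\{8\lambda t_1^{-4/9}+o(1)\}>1/4\big)+o(1).$$
Let $n\to\infty$, then $\delta\downarrow0$, and then $t_1\downarrow0$. The $O_p$ statement follows from (15), (14) and (7). □

For standard normal or half-normal noise, $\hat\vartheta_n/\sqrt{2\log n}$ thus exceeds a positive constant with non-vanishing probability, and stays away from $1$ in probability.

## 5 Strong consistency

Along a sample path, an unusually large record observation arrives from time to time. We show that such records can push $\hat\vartheta_n$ well beyond its usual range.

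We assume (R) and that $\rho$ is bounded at infinity. This forces $\kappa=1$ and, by Theorem 1, includes every consistent case under (R). For $\theta\ge0$ put
$$\lambda_\theta=h(b_n-\theta)/h(b_n),$$
and for $\ell^{-2}\le\lambda\le1$ let $\theta(\lambda)$ be the smallest solution of $\lambda_\theta=\lambda$. The relevant scale is $e_n=\theta(1/\ell)$, so that
$$h(b_n-e_n)=\frac{h(b_n)}{\log\log n}.$$
By (14) at $y=b_n-e_n$, we have $e_n-\theta(x/\ell)=\rho(y)\{\log x+o(1)\}$ for each $x>0$. Taking $x$ large shows that $\rho(y)=o(e_n)$. Hence
$$\theta(x/\ell)\sim e_n\quad\text{for every fixed }x>0.\tag{16}$$

We also need a local form of (9). Part 2 of Lemma 1, with $H(y)=(1+\delta)H(z)$ and $\delta$ arbitrarily small, shows that $h_G\sim h$. By (5) and (R), $H(z(t))=L+O(\ell^2)$ for $|\log t|\le\ell^2$. By convexity, also $H(z(t)-\theta)=H(b_n-\theta)+O(\ell^2)$. If $\lambda_\theta\ge\ell^{-2}$, regular variation gives $H(b_n-\theta)\ge L\ell^{-3}$. Therefore
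$$\frac{h(z(t)-\theta)}{h_G(z(t))}=(1+o(1))\lambda_\theta\quad\text{uniformly for }|\log t|\le\ell^2,\ \lambda_\theta\ge\ell^{-2}.\tag{17}$$

**Lemma 5** *Let $p=40/q$ and $t_1=L^p$. Then $\sup_{\theta\ge e_n}|M(\theta)|\to0$ almost surely. There is a constant $C_1$ such that eventually*
$$W:=\sum_{T_i<L^p}\frac1{T_i(1+B_i)}\le C_1\ell.$$

PROOF: By Lemma 6, eventually $V\le1$, $\min_iT_i\ge L^{-2}$, and $N(t)\le2t$ for $t\ge L^3$. All $\theta\ge e_n$ satisfy (10) with $\lambda=6/\ell$, so the first statement follows from (13). For the second we distinguish two cases.

Suppose that $B(z(L^3))>L^7$. As $B$ is non-decreasing, the terms with $T_i\le L^3$ contribute at most $2L^3L^2L^{-7}$ to $W$. The other terms contribute at most $\sum_{L^3<T_i<L^p}1/T_i\le2+2p\ell$.

Suppose instead that $B(z(L^3))\le L^7$. By (14), $h(z(t)-a_n)/h_G(z(t))\to1-q$ uniformly for $L^3\le t\le n^{3/4}$. Part 3 of Lemma 1 and (9) give, in this range,
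$$B(z(t))\le L^7\frac{r_{a_n}(z(t))}{r_{a_n}(z(L^3))}\le2L^7(t/L^3)^{-q/2}.$$
So $B(z(t))\le t^{-q/4}$ for $t_1\le t\le n^{3/4}$, and $B(z(t))\le n^{-q/8}$ for larger $t$. By (12),
$$J(e_n)\le\sum_{T_i\ge t_1}T_i^{-1-q/8}+n^{-q/8}\Big\{\frac1{\bar K(z_1-e_n)}+|M(e_n)|\Big\}=o(1),$$
since $H(z_1-e_n)=o(L)$. Now (3) and (11) give $I(e_n)\le2$. On the other hand, $T_i/t_1\ge L^{-p-2}$ for all $i$, so (9) and (17) give
$$I(e_n)\ge\frac{e^{-2(p+2)}}{2\ell}\,W.\qquad\square$$

**Theorem 3** *Assume (K), (F) and (R), and let $\rho$ be bounded at infinity. Then*
$$\limsup_{n\to\infty}\frac{|\hat\vartheta_n-\vartheta_0|}{e_n}\le1\quad\text{almost surely}.$$
*If in addition $k$ is a non-increasing density on $[0,\infty)$ and $F$ is a point mass, then*
$$\limsup_{n\to\infty}\frac{\hat\vartheta_n-\vartheta_0}{e_n}=1\quad\text{almost surely}.$$

PROOF: For the upper bound take $t_1=L^p$, $x=\min\{1,1/(8C_1)\}$ and $\theta\ge\theta(x/\ell)$. For $L^{-2}\le t<t_1$, (9), (17) and monotonicity of $h$ give $\varphi_\theta(t)\le2x/(\ell t)$. Hence $I(\theta)\le2xW/\ell\le1/4$. By Lemmas 3 and 5, eventually no such $\theta$ is a support point. The first statement now follows from (16) and (7).

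For the second statement we have $g=k$ and $z(1)=b_n$. The proof has four steps.

*Step 1: a record arrives after a typical sample.* For $0\le\theta\le b_n$ put
$$f_\theta(t)=\frac{r_\theta(z(t))}{r_\theta(b_n)},\qquad \sigma_\theta^2=1+\int_1^nf_\theta(t)^2\,dt.$$
By Lemma 1, $f_\theta(t)$ is non-increasing in $t$. As a function of $\theta$, it is non-increasing for $t\ge1$ and non-decreasing for $t\le1$.

Fix $\varepsilon\in(0,1)$ and now take $t_1=\varepsilon/2$. Let $N'$ be the counting function of $T_1,\dots,T_{n-1}$. Let $A_n$ be the event that $N'(t_1)=0$, that $|N'(t)-t|\le Qt^{5/9}$ for $t_1\le t\le n$, and that
$$\sum_{i<n,\ T_i\ge1}f_\theta(T_i)-\int_1^nf_\theta\le Q\sigma_\theta^{3/2}\quad\text{for all }\theta\in[0,b_n].\tag{18}$$
Apply part 1 of Lemma 6 to the families $\{f_\theta1_{[1,n]}:\sigma_\theta\le2^j\}$ and sum over $j$. Together with part 2 of that lemma, this shows that $P(A_n)\ge1-\varepsilon$ for a suitable constant $Q$ and all large $n$.

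The event $E_n=\{L^{-2}\le T_n\le L^{-1}\}$ depends only on $Z_n$, and $P(E_n)\sim1/(n\log n)$. The series $\sum1_{A_n}/(n\log n)$ diverges with probability at least $1-\varepsilon$. Indeed, if it were bounded on an event of probability greater than $\varepsilon$, taking expectations on that event would give a contradiction. By the conditional Borel–Cantelli lemma, $A_n\cap E_n$ occurs infinitely often with probability at least $1-\varepsilon$.

From now on we work on $A_n\cap E_n$ with $n$ large. By Lemma 5,
$$T_n\{1+B(Z_n)\}\ge1/(C_1\ell).\tag{19}$$

*Step 2: a gap in the support.* Here $V\le Q+t_1^{-5/9}$. We can therefore fix a small $\lambda_1>0$ such that every $\theta\ge\theta(\lambda_1)$ satisfies (10) with $\lambda=6\lambda_1$, and has $|M(\theta)|\le1/4$.

Only $T_n$ lies below $t_1$. If $1/\ell\le\lambda_\theta\le\lambda_1$, then (9), (17) and (19) give
$$I(\theta)\le2\lambda_\theta(T_n/t_1)^{\lambda_\theta/2}C_1\ell\le2C_1\lambda_\theta\ell\,e^{-\lambda_\theta\ell/3}.$$
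This is less than $1/2$ when $\lambda_\theta\ell\ge C_2$, for a large constant $C_2$. By Lemma 3, $\hat F_n$ has no support point in $[\theta(\lambda_1),\theta(C_2/\ell)]$. In view of (16), and since $\varepsilon$ is arbitrary, it remains to show that $\hat\vartheta_n\ge\theta(\lambda_1)$.

*Step 3: otherwise the fitted tail is too heavy.* Suppose that $\theta:=\hat\vartheta_n<\theta(\lambda_1)$. By (9), (17) and monotonicity in the parameter, all $x\in[0,\theta(\lambda_1)]$ satisfy
$$f_x(T_n)\le2T_n^{-1+\lambda_1/2},\qquad f_x(t)\ge\tfrac12t^{-1+\lambda_1/2}\quad\text{for }1\le t\le L.\tag{20}$$
The first bound gives $B(Z_n)\le2T_n^{-1+\lambda_1/2}B(b_n)$. With (19) this yields $B(b_n)\ge L^{\lambda_1/3}$. In particular $\theta>a_n$, and
$$B(z(t))\ge L^{\lambda_1/3}f_\theta(t)\quad\text{whenever }t\ge1\text{ and }z(t)\ge a_n.\tag{21}$$

*Step 4: this contradicts optimality.* For $x<0$ we have $D(x)<D(0)$, since all $Z_i\ge0$ and $k$ decreases strictly far out. So $\hat F_n$ lives on $[0,\theta]$, and $\hat r$ is non-decreasing.

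By (14), $\theta(\lambda_1)=O(\rho_n)$, so $\theta\le C_3$ for a constant $C_3$. Since $\{\hat r(\theta)-1\}\bar K(\theta)\le\|\hat g_n-g\|_1$, Lemma 7 gives $\hat r(\theta)\le2$.

From $D(\theta)=1$ and (4) we get $\sum_i\{r_\theta(Z_i)-1\}/\hat r(Z_i)\ge0$. Hence
$$\sum_{i<n}\{r_\theta(Z_i)-1\}\Big\{1-\frac{\hat r(\theta)}{\hat r(Z_i)}\Big\}\le\sum_{i<n}\{r_\theta(Z_i)-1\}+\frac{2r_\theta(Z_n)}{\hat r(Z_n)}.\tag{22}$$
Every term on the left is nonnegative, because $r_\theta=0$ below $\theta$ and $r_\theta\ge1$ from $\theta$ on.

Divide (22) by $r_\theta(b_n)$. The last term is then at most $1$, by (19), (20) and $\hat r\ge B$. The sum of $f_\theta(T_i)$ over $t_1\le T_i<1$ is bounded. Since $n/r_\theta(b_n)=\int_0^nf_\theta$, (18) bounds the right side by $C\sigma_\theta^{3/2}$.

For the left side, note that $-k'/k$ is non-decreasing and unbounded. So there is a constant $z_*>C_3$ such that
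$$r_x(z)\ge e^xr_x(\theta)\ge e^x\quad\text{for }0\le x\le\theta,\ z\ge z_*.$$
Put $\tau=1-e^{-a_n}$. Since $a_n\ge q\rho_n$ and $\kappa=1$, we have $\tau\ge L^{-o(1)}$. For $z\ge z_*$,
$$r_\theta(z)-1\ge\tau r_\theta(z),\qquad \hat r(z)-\hat r(\theta)\ge\tau B(z).$$
With $t_*=n\bar K(z_*)$, (21) and (22) now give
$$\frac\tau3\sum_{1\le T_i\le t_*}f_\theta(T_i)\min\{1,L^{\lambda_1/4}f_\theta(T_i)\}\le C\sigma_\theta^{3/2}.\tag{23}$$

We bound this sum from below in two ways. First, it is at least $\sum_{1\le T_i\le t_*}f_\theta(T_i)^2$. This is at least $c\sigma_\theta^2-C$, because $N'(t)-N'(1)\ge t/2-C$, $t_*\ge cn$, and $f_\theta$ is non-increasing with $f_\theta(1)=1$. So (23) forces $\sigma_\theta\le L^{o(1)}$, and then the sum itself is at most $L^{o(1)}$.

Second, by (20), the terms with $T_i\le L^{\lambda_1/4}$ alone add up to at least $cL^{\lambda_1^2/8}$. This contradiction completes the proof. □

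**Corollary 1** *Let $k$ be a non-increasing density on $[0,\infty)$ satisfying (K) and (R). Then $\hat\vartheta_n\to\vartheta_0$ almost surely for every $F$ satisfying (F) if and only if (2) holds.*

PROOF: By Theorem 1, either property implies $\rho\to0$, so Theorem 3 applies. It shows that strong consistency for all $F$ is equivalent to $e_n\to0$. By (16), this is equivalent to $\ell\,h(b_n-\varepsilon)/h(b_n)\to0$ for every $\varepsilon>0$. That is (2), because $\log h(b_n)\sim\ell$ and $h(b_{n+1})\sim h(b_n)$. □

**Remark 3** The table lists four densities $k\propto e^{-\Phi}$ on $[0,\infty)$. In each case $H\sim\Phi$ and $h\sim\Phi'$, and (K) and (R) hold. The entries for $\rho_n$ and $e_n$ are asymptotic equivalents.

| $\Phi(y)$ | $\rho_n$ | $e_n$ | consistent | strongly consistent for all $F$ |
|---|---|---|---|---|
| $y^2/2$ | $\sqrt{L/2}$ | – | no | no |
| $e^y$ | $1$ | $\log\ell$ | no | no |
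| $(1+y)^{\gamma(1+y)}$, $\gamma>0$ | $1/(\gamma\log\ell)$ | $1/\gamma$ | yes | no |
| $e^{y^2}$ | $1/(2\sqrt\ell)$ | $(\log\ell)/(2\sqrt\ell)$ | yes | yes |

In the third row, with $F$ a point mass, $\hat\vartheta_n\to\vartheta_0$ in probability, while $\limsup\hat\vartheta_n=\vartheta_0+1/\gamma$ almost surely.

## 6 Discussion

Within the class considered here, consistency of the largest support point is decided by whether the hazard rate of the noise grows faster than exponentially. The noise need not be bounded.

The convergence is very slow, however, since $\rho_n\ge(\log n)^{-o(1)}$ under (R). For ordinary smooth noise, Lemma 7 and (F) give a polynomial rate for $\hat F_n^{-1}(1-n^{-\delta})$ when $\delta$ is small. The high quantile estimators of Aarts *et al.* (2007) are therefore preferable even where $\hat\vartheta_n$ is consistent.

Our results have three limitations. The lower bound in Theorem 2 is proved with probability bounded away from zero, not with probability tending to one. Equality in Theorem 3 is proved only for a point mass, which suffices for Corollary 1. Finally, the normal density is the only supersmooth density that we cover.

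## Appendix

**Lemma 6**

1. *Let $f_\theta$ be nonnegative functions on $(0,n)$, indexed by an interval, monotone and left- or right-continuous in $\theta$, with $\int_0^nf_\theta^2\le\sigma^2$. Then for $m\le n$ and an absolute constant $C$,*
$$E\sup_\theta\Big|\sum_{i\le m}\{f_\theta(T_i)-Ef_\theta(T_i)\}\Big|\le C\sigma.$$
2. *$\sup_{0<t\le n}t^{-5/9}|N(t)-t|=O_p(1)$.*
3. *Eventually $\min_iT_i\ge L^{-2}$, and $|N(t)-t|\le5\sqrt{tL}$ for $L^3\le t\le n$.*

PROOF: The subgraphs of the $f_\theta$ are nested, so they form a VC class of index at most $2$. For a VC class, the expected supremum of the empirical process is at most the $L_2$ norm of the envelope times a constant that depends only on the index (Van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). This gives 1.

By 1, $E\sup_{t\le\min\{2^j,n\}}|N(t)-t|\le C2^{j/2}$. Summing over dyadic blocks handles $t\ge1$ in 2. For $t<1$, use that $N(1)$ and $1/\min_iT_i$ are $O_p(1)$.

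By the Borel–Cantelli lemma, eventually $\bar G(Z_n)\ge1/(n\log^2n)$. As this bound decreases to zero, it eventually holds for $\min_{i\le n}\bar G(Z_i)$ too. For integer $t\ge L^3-1$ and large $n$, Bernstein's inequality gives $P(|N(t)-t|>4\sqrt{tL})\le2n^{-7}$. A union bound and monotonicity of $N$ complete the proof of 3. □

The last lemma gives crude polynomial rates. Its first part is a variant of the convexity argument for mixture MLEs in Van de Geer (2000).

**Lemma 7** *Eventually*
$$\|\hat g_n-g\|_1\le n^{-1/13}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\Big|\frac1{\hat r(Z_i)}-1\Big|\le n^{-1/13}.$$
*If $k$ is ordinary smooth, there is a $c_0>0$ such that eventually $|\int\psi\,d(\hat F_n-F)|\le n^{-c_0}$ for all $1$-Lipschitz functions $\psi$ with $|\psi|\le1$.*

PROOF: Let $\mathbb G_n$ be the empirical distribution function of the $Z_i$. Put $\delta=n^{-1/6}$ and $v=g/(\hat g_n+\delta)$. Both $g$ and $\hat g_n$ have total variation at most $2k(0)$, so $v$ has total variation at most $C\delta^{-2}$. Eventually $\|\mathbb G_n-G\|_\infty\le Ln^{-1/2}$. By (4),
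$$\int v\,dG\le\int v\,d\mathbb G_n+CL\delta\le1+CL\delta.$$
Since $k$ has exponential tails, there is an interval $S$ of length $CL$ with $G(S)\ge1-1/n$. Expanding the square gives
$$\int_S\frac{(g-\hat g_n-\delta)^2}{\hat g_n+\delta}\le\int v\,dG-2G(S)+1+CL\delta\le CL\delta.$$
By the Cauchy–Schwarz inequality, $\|\hat g_n-g\|_1=2\int(g-\hat g_n)_+\le C\sqrt{L\delta}$. Using (4) again, together with $g(1-v)_+\le(\hat g_n+\delta-g)_+$,
$$\int\Big|\frac1{\hat r}-1\Big|\,d\mathbb G_n\le2\int(1-v)_+\,d\mathbb G_n\le2\int(1-v)_+\,dG+CL\delta\le C\sqrt{L\delta}.$$
This proves the first two bounds.

For ordinary smooth $k$, convolve $\hat F_n$ and $F$ with the $N(0,s^2)$ distribution, where $0<s<1$. This changes the integrals of $\psi$ by at most $s$. By Fourier inversion, the two smoothed densities differ uniformly by at most $Cn^{-1/13}s^{-\beta-1}$. The smoothed $F$ has mass at most $s$ outside a fixed bounded interval. Hence
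$$\Big|\int\psi\,d(\hat F_n-F)\Big|\le C\big(n^{-1/13}s^{-\beta-1}+s\big).$$
Now take $s=n^{-1/\{13(\beta+2)\}}$. □
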